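# Eigenvalue Estimation from a Short Output Sequence: Lanczos Rates up to Polynomial Factors in Randomly Initialized Diagonalizable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observable eigenvalues of a linear network of $n$ agents can be recovered from $2n$ scalar measurements by solving a Hankel system. We analyze what the same computation yields from far fewer measurements. The network may be weighted and directed. We assume that its matrix is diagonalizable, that the initial states are independent with bounded densities and second moments, and that arithmetic is exact. We prove that, with high probability and at every order, replacing the pivots of the Hankel matrix by their absolute values gives the Gram matrix of a positive measure on the observable spectrum, up to a factor polynomial in $n$ and in the eigenvector condition number. Up to such factors, a passive observer therefore attains Lanczos-type convergence rates and can compute regions that include or exclude eigenvalues. For Gaussian initial states and sufficiently faint modes, the exclusion regions are optimal on each individual network, up to a factor of two in the number of measurements. They remain valid under independent measurement noise. As a by-product, the best iterate of the biconjugate gradient method with a random shadow vector satisfies the standard GMRES bound for diagonalizable matrices, up to a polynomial factor.

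*Key words:* Multiagent networks; eigenvalue estimation; Prony's method; Lanczos method; random Hankel matrices

## 1 Introduction

The eigenvalues of a network govern how fast its agents reach consensus, whether they synchronize, and whether a disturbance dies out. In a large network only a few spectral features usually matter, such as the spectral radius, the algebraic connectivity, or the outliers created by communities. One would like an agent to learn these features from its own state, in much less time than it takes to identify the whole system.

Several methods estimate eigenvalues from local data. Kempe and McSherry (2008), Sahai et al. (2012) and Franceschelli et al. (2013) have the agents run a protocol designed for this purpose. Mauroy and Hendrickx (2017) extract dominant eigenvalues from several trajectories. Preciado and Jadbabaie (2013) bound the spectrum using moments computed from structural information. Our starting point is the work of Hayhoe, Barreras and Preciado (2020), who recover all observable eigenvalues from one passive scalar sequence, without knowing the graph, the initial state, or the measured agents. Related exact results appear in Aldroubi and Krishtal (2016) and Klus and Zhu (2024). The guarantee of Hayhoe et al. applies once the Hankel matrix of the measurements stops gaining rank, which may take $2n$ steps. It does not cover the estimates available before then.

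The situation is different for an algorithm that sees entire state vectors. The Lanczos method finds well-separated eigenvalues in $O(\log n)$ steps and adapts to the shape of the spectrum (Saad, 1980; Kuczyński and Woźniakowski, 1992; Kuijlaars, 2000). See Musco et al. (2026) for recent results on normal matrices in the matrix-vector model. This theory rests on a positive spectral measure, whereas a passive output is the moment sequence of a signed or complex measure. Truncating the Hankel system amounts to Padé approximation, or equivalently to the two-sided Lanczos process (Gragg, 1974), and it can produce spurious roots (Stahl, 1998). Joubert (1992) showed that suitable random starting vectors avoid exact breakdown almost surely. The convergence bounds we know of for this process involve the conditioning of quantities that it generates (Freund and Nachtigal, 1991), or assume an inf-sup condition (Bank and Chan, 1993).

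In this paper we prove that a random initial state supplies this conditioning. For every diagonalizable network, all the Hankel matrices are, with high probability, polynomially well conditioned in a basis adapted to the spectrum. The observer does not know this basis, but can compute an equivalent one from the measurements. We deduce convergence rates, error certificates and exclusion regions at every horizon, each with a polynomial loss. For Gaussian initial states we prove corresponding lower bounds. The key estimate is in the spirit of the resolvent bounds of Wegner (1981) and Aizenman and Molchanov (1993). Like Kane (2014), we use the fact that a polynomial is rarely much smaller than its derivatives.

Section 2 fixes the model, and Section 3 previews the results for Laplacian dynamics. Section 4 contains the main theorems. Section 5 covers other dynamics and the biconjugate gradient method. Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

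## 2 Background and Notation

| Symbol | Meaning |
|---|---|
| $\mathbf e_i$ | $i$-th coordinate vector |
| $M^\top$, $M^*$ | transpose, conjugate transpose |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, Frobenius norm |
| $M\circ M$ | entrywise square of $M$ |
| $\mathcal P_k$ | complex polynomials of degree at most $k$ |
| $\mathbf p$ | coefficient vector of the polynomial $p$ |
| $T_k$ | Chebyshev polynomial of degree $k$ |

We study the system
$$\mathbf x[t+1]=G\mathbf x[t],\qquad \mathbf x[0]=\mathbf x_0,\qquad y[t]=\mathbf c^\top\mathbf x[t],\tag{1}$$
where $G\in\mathbb R^{n\times n}$, $\mathbf c\in\mathbb R^n\setminus\{0\}$ and $\mathbf x_0\in\mathbb R^n$ are unknown to the observer.

**Standing assumptions.** The pair $(G,\mathbf c)$ is deterministic and $G$ is diagonalizable over $\mathbb C$. The entries of $\mathbf x_0$ are independent, and each has a density bounded by $1$ and a second moment at most $1$. Arithmetic is exact.

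Both the standard Gaussian distribution and the uniform distribution on $[0,1]^n$ are allowed.

Write $\mathbf c=\sum_{i=1}^r\mathbf c_i$, where $\mathbf c_i\neq0$, $G^\top\mathbf c_i=\lambda_i\mathbf c_i$, and the $\lambda_i$ are distinct. Then $\mathcal S=\{\lambda_1,\dots,\lambda_r\}$ is the set of observable eigenvalues. We denote its diameter by $\Delta$. We call $w_i=\|\mathbf c_i\|$ the *visibility* of $\lambda_i$, and put $W=\sum_iw_i$ and $w_{\min}=\min_iw_i$.

Let $Z$ be the $r\times n$ matrix with rows $\mathbf c_i^\top/w_i$. It has full row rank, and we let $\kappa$ be the reciprocal of its smallest singular value. If $G$ is normal, in particular if it is symmetric, then $\kappa=1$. For any eigenvector matrix $V$ of $G$,
$$1\le\kappa\le\|V\|\,\|V^{-1}\|,\qquad W\le\kappa\sqrt n\,\|\mathbf c\|;\tag{2}$$
see Appendix A.1.

With $\boldsymbol\xi=Z\mathbf x_0$, the measurements define a linear functional on polynomials,
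$$\ell(p)=\sum_tp_t\,y[t]=\sum_{i=1}^rw_i\xi_i\,p(\lambda_i).$$
Let $H_k=[y[a+b]]_{a,b=0}^{k-1}$. Set $\pi_0=1$. When $H_k$ is invertible, define
$$\pi_k(z)=z^k-[1,z,\dots,z^{k-1}]\,H_k^{-1}\,[y[k],\dots,y[2k-1]]^\top .$$
This is the unique monic polynomial of degree $k$ with $\ell(\pi_kq)=0$ for all $q\in\mathcal P_{k-1}$. It uses $2k$ measurements. The estimator of Hayhoe et al. (2020) is $\pi_r=\prod_i(z-\lambda_i)$, and our subject is $\pi_k$ for $k<r$.

The numbers $h_j=\ell(\pi_j^2)$ are the pivots of Gaussian elimination on the Hankel matrix, and $h_r=0$. The three-term recurrence for the $\pi_j$ gives $\pi_0,\dots,\pi_k$ and $h_0,\dots,h_k$ from $2k+1$ measurements in $O(k^2)$ operations.

## 3 Laplacian Dynamics on an Undirected Graph

We first state a special case. Let $G=D^{-1}A$, where $A$ and $D$ are the adjacency and degree matrices of a connected simple graph on $n\ge2$ nodes. Let $\mathbf c=\mathbf e_v$, so that one agent observes its own state. The second largest eigenvalue of $G$ determines the normalized algebraic connectivity.

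**Theorem 1.** *Let $\eta,\gamma,\varepsilon,\delta\in(0,1)$. Suppose that the second largest observable eigenvalue $\lambda$ has visibility at least $\eta$, and is at distance at least $\gamma$ from the other observable eigenvalues. With probability at least $1-\delta$, one of $\pi_{k-1},\pi_k$ has a root within $\varepsilon$ of $\lambda$ whenever*
$$\min\Big\{r,\ \frac{C}{\sqrt\gamma}\log\frac{n}{\eta\gamma\varepsilon\delta}\Big\}\le k\le r.$$
*Here $C$ is an absolute constant.*

**Proof.** See Appendix A.4.

For a fixed gap and inverse-polynomial visibility, the horizon is thus logarithmic in $n$. The dependence on $\sqrt\gamma$ is that of the Lanczos method, although the agent neither changes the dynamics nor computes an inner product.

## 4 Spectral Estimation from Short Output Sequences

We return to the general system (1). For $k<r$, we compare two norms on $\mathcal P_k$:
$$\|p\|_w^2=\sum_{i=1}^rw_i|p(\lambda_i)|^2,\qquad\quad \|p\|_y^2=\sum_{j=0}^k|a_j|^2|h_j|\quad\text{for }p=\sum_{j=0}^ka_j\pi_j .$$
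The first is deterministic and unknown to the observer. It is the norm used by the Arnoldi method on $\operatorname{diag}(\lambda_i)$ with starting vector $(\sqrt{w_i})_i$, which is the Lanczos method when the spectrum is real. We call this the *reference process*.

The second norm is computed from $2k+1$ measurements. If $H_{k+1}=R^\top\operatorname{diag}(h_j)R$ with $R$ unit upper triangular, then its Gram matrix is $R^\top\operatorname{diag}(|h_j|)R$.

Let $\phi_0,\dots,\phi_{r-1}$ be orthonormal for $\|\cdot\|_w$, with $\deg\phi_j=j$. In this basis the Hankel matrix becomes $\Xi_k=[\ell(\phi_a\phi_b)]_{a,b=0}^{k-1}$. Fix $\delta\in(0,1)$, set
$$\alpha=\sqrt{2n/\delta},\qquad\beta=12\kappa n^6/\delta,$$
and let $\Gamma$ be any number with
$$\Gamma\ge2n\alpha^2\beta=48\,\kappa\,n^8/\delta^2.\tag{3}$$

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\max_i|\xi_i|\le\alpha$ and, for every $1\le k\le r$, the matrix $\Xi_k$ is invertible with $\|\Xi_k^{-1}\|\le\beta$.*

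**Proof.** See Appendix A.1.

The bounds involve neither the separation of the eigenvalues nor their visibilities. They lead to our main result.

**Theorem 3.** *On $\mathcal E$, for every $0\le k<r$ and every $p\in\mathcal P_k$,*
$$\Gamma^{-1}\|p\|_w^2\le\|p\|_y^2\le\Gamma\,\|p\|_w^2 .$$
*Moreover, $\|\pi_k\|_w\le\Gamma\|p\|_w$ for every monic $p$ of degree $k$.*

**Proof.** See Appendix A.2.

To turn this into eigenvalue estimates, we introduce two quantities attached to the reference process:
$$\tau_k(\lambda_i)^2=\min_{\substack{p\in\mathcal P_{k-1}\\p(\lambda_i)=1}}\ \sum_{l\ne i}\frac{w_l}{w_i}|p(\lambda_l)|^2,\qquad K_k(z)=\max_{0\ne p\in\mathcal P_k}\frac{|p(z)|^2}{\|p\|_w^2}.$$
The number $\tau_k(\lambda_i)$ is the tangent of the angle between the $i$-th eigenvector and the $k$-dimensional Krylov space. The classical Lanczos bound for an extreme eigenvalue is $\Delta\tau_k^2$. The usual convergence rates come from inserting a good polynomial into
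$$\tau_k(\lambda_i)\le\sqrt{W/w_i}\ \max_{l\ne i}|p(\lambda_l)|,\qquad p\in\mathcal P_{k-1},\ p(\lambda_i)=1.\tag{4}$$
The function $1/K_k$ is the Christoffel function. It bounds the mass that a positive measure with the same Gram matrix can place at $z$.

The observer can compute
$$\hat K_k(z)=\sum_{j=0}^k\frac{|\pi_j(z)|^2}{|h_j|},\qquad \hat s_k(z)=\min_{0\ne q\in\mathcal P_{k-1}}\frac{\|(\cdot-z)q\|_y}{\|q\|_y}.$$
In the basis $\pi_j/\sqrt{|h_j|}$, the value $\hat s_k(z)$ is the smallest singular value of a $(k+1)\times k$ tridiagonal matrix. Given $\Gamma$ and a threshold $\eta>0$, define the region
$$\mathcal C_k(\eta)=\{z\in\mathbb C:\hat K_k(z)\le\Gamma/\eta\}.$$

**Theorem 4.** *On $\mathcal E$, the following statements hold for all $i$, all $z\in\mathbb C$ and all $\eta>0$.*

*(a) Convergence. For $2\le k\le r$, one of $\pi_{k-1},\pi_k$ has a root within $\Gamma^4\Delta\,\tau_{k-1}(\lambda_i)^2$ of $\lambda_i$.*

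*(b) Inclusion. For $1\le k<r$,*
$$\operatorname{dist}(z,\mathcal S)\le\Gamma\,\hat s_k(z),\qquad \hat s_k(z)\le|z-\lambda_i|+\Gamma\Delta\,\tau_k(\lambda_i).$$

*(c) Exclusion. For $0\le k<r$,*
$$\{\lambda_l:w_l\ge\eta\}\ \subseteq\ \mathcal C_k(\eta)\ \subseteq\ \{z:K_k(z)\le\Gamma^2/\eta\}.$$

**Proof.** See Appendix A.3.

**Remark 5.** Part (a) requires no tuning and no knowledge of the network. Spurious roots may still occur, but (b) cannot certify them, whereas it does certify the roots that have converged. Using (b) or (c) as a certificate requires upper bounds on $n$ and $\kappa$. We have not optimized (3), and its value is too conservative for numerical use. When convergence is geometric, only $\log\Gamma=O(\log(2n\kappa/\delta))$ enters the number of measurements.

### 4.1 Optimality of the Estimates

In this subsection, initial states are standard Gaussian. We compare $\mathcal C_k(\eta)$ with an observer who knows $(G,\mathbf c)$ and need only decide whether an extra mode is present at a given location $z\notin\mathcal S$.

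For real $z$, the alternative network is $G\oplus[z]$, with output vector $(\mathbf c,\eta)$. For nonreal $z$, it is
$$G\oplus\begin{bmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{bmatrix},\qquad\text{with output vector }(\mathbf c,\sqrt2\eta,0).$$
In both cases $z$ has visibility $\eta$. Let $d_k(z,\eta)$ be the total variation distance between the laws of $(y[0],\dots,y[k])$ under the original and the alternative network.

**Theorem 6.** *Let initial states be standard Gaussian. On $\mathcal E$, for all $k<r$ and $\eta>0$, every $z\in\mathcal C_k(\eta)\setminus\mathcal S$ satisfies*
$$d_k(z,\eta)\le\kappa\Gamma\sqrt{\eta/w_{\min}}.$$

**Proof.** See Appendix A.5.

Take $\eta\le w_{\min}/(10\kappa\Gamma)^2$. The region $\mathcal C_k(\eta)$, built from $2k+1$ measurements, then contains the whole observable spectrum. It also excludes every location at which any test could detect a mode of visibility $\eta$ from $k+1$ measurements with advantage above $1/10$. For such $\eta$, knowing the network saves at most a factor of two.

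The same region attains the worst-case rates for the spectral radius $\rho(G)$.

**Corollary 7.** *Consider networks with at most $n$ agents, standard Gaussian initial states, $\|G\|\le2$, $\|\mathbf c\|\le2$, and an eigenvalue of maximal modulus with visibility at least $1/n$. Let $n$ be sufficiently large and $\log n\le k\le n/6$. The smallest error in $\rho(G)$ that can be guaranteed with probability $2/3$ from $2k+1$ measurements is*
$$\Theta\Big(\frac{\log n}{k}\Big)\ \text{over normal }G,\qquad \Theta\Big(\frac{\log^2n}{k^2}\Big)\ \text{over symmetric }G.$$

**Proof.** See Appendix A.6.

### 4.2 Noisy Measurements

Independent noise is itself the output of a network, namely a directed ring that delivers one new initial state at each step. Because Theorem 3 allows complex spectra, it covers noise of any size.

**Corollary 8.** *Fix $k\ge0$ and $N=2k+1$. Suppose we measure $y[t]+\sigma\nu[t]$ for $0\le t<N$, where $\sigma>0$. Assume that the $\nu[t]$ are independent of each other and of $\mathbf x_0$, with densities and second moments at most $1$. Compute $\|\cdot\|_y$ and $\mathcal C_k$ from the noisy data, with $\Gamma\ge48\kappa(n+N)^8/\delta^2$. With probability at least $1-\delta$,*
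$$\frac1{\sqrt2\,\Gamma}\le\frac{\|p\|_y^2}{\|p\|_w^2+\sigma\sqrt N\,\|\mathbf p\|^2}\le\Gamma\qquad\text{for all }0\ne p\in\mathcal P_k,$$
*and, for all $\eta>0$, the region $\mathcal C_k(\eta)$ contains every $\lambda_i$ with $w_i\ge\eta$.*

**Proof.** See Appendix A.7.

Noise thus acts as a ridge term in the Gram matrix. The observer does not need to know $\sigma$.

## 5 Other Dynamics

### 5.1 Identical Agents and Continuous Time

Hayhoe et al. (2020) also treat identical agents with a known state matrix $A$, known initial direction $\mathbf b$, and known output direction $\mathbf g$. The output of that model is
$$y[t]=\sum_{s=0}^t\binom ts(\mathbf g^\top A^{t-s}\mathbf b)\,(\mathbf c^\top G^s\mathbf x_0).$$
As they observe, this triangular system can be solved for the numbers $\mathbf c^\top G^s\mathbf x_0$ when $\mathbf g^\top\mathbf b\ne0$. Theorems 3 and 4 then apply with the same number of measurements.

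Sampling $\dot{\mathbf x}=G\mathbf x$ with period $t_0$ gives (1) with $e^{t_0G}$ in place of $G$. If $t_0|\operatorname{Im}\lambda_i|<\pi$ for all $i$, the numbers $e^{t_0\lambda_i}$ are distinct, and $w_i$ and $\kappa$ are unchanged. Theorems 3 and 4 apply to these numbers, and their principal logarithms determine the $\lambda_i$.

### 5.2 The Biconjugate Gradient Iteration

Apply the biconjugate gradient method (BiCG) to $G^\top\mathbf u=\mathbf c$, with initial guess zero and shadow vector $\mathbf x_0$. It uses short recurrences and stores only a constant number of vectors. Denote its residuals by $\mathbf r_j$.

**Corollary 9.** *Let $G$ be nonsingular, under the standing assumptions. Almost surely, BiCG reaches the solution without breakdown. On $\mathcal E$, for every $k\le r$,*
$$\min_{j\le k}\frac{\|\mathbf r_j\|}{\|\mathbf c\|}\le\kappa\sqrt n\,\Gamma\ \min_{\substack{p\in\mathcal P_k\\p(0)=1}}\ \max_{\lambda\in\mathcal S}|p(\lambda)|.$$

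**Proof.** See Appendix A.8.

Apart from the prefactor, this is the bound of Saad and Schultz (1986) for GMRES, which stores the entire Krylov basis. We are not aware of an earlier bound of this kind for BiCG whose prefactor is independent of the computed bases.

## 6 Examples

The following examples are derived from the theorems. We report no numerical experiments.

*Outliers in a directed network.* Suppose that all observable eigenvalues except $\lambda_1,\dots,\lambda_m$ lie in a disc $|z-z_0|\le\theta|\lambda_1-z_0|$, where $0<\theta<1$ and $z_0\neq\lambda_1$. Suppose also that $|\lambda_1-\lambda_l|\ge\gamma$ for $2\le l\le m$. For $m<k\le r$, insert
$$p(z)=\Big(\frac{z-z_0}{\lambda_1-z_0}\Big)^{k-1-m}\prod_{l=2}^m\frac{z-\lambda_l}{\lambda_1-\lambda_l}$$
into (4). Theorem 4(a) bounds the error in $\lambda_1$ by
$$\Gamma^4\Delta\,(W/w_1)\,(\Delta/\gamma)^{2m-2}\,\theta^{2(k-1-m)}.$$
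The observer needs to know neither the disc nor the number of outliers.

*Clustered spectra.* Suppose that $\mathcal S$ consists of $m$ tight clusters, and let $q$ be the monic polynomial vanishing at their centers. Let $\eta\le W$ and $j=\lceil\frac12\log_2(\Gamma^2W/\eta)\rceil$, and assume $jm<r$. Testing $K_{jm}$ with $q^j$ in Theorem 4(c) gives
$$\mathcal C_{jm}(\eta)\subseteq\{z:|q(z)|\le2\max_i|q(\lambda_i)|\}.$$
The set on the right shrinks to the centers as the clusters become tighter, while the number of measurements stays at $2jm+1$.

*Strong non-normality.* For $n\ge2$ and $\lambda=\pm1$, take $\mathbf c=\mathbf e_1$ and let $G$ be the companion matrix of $(z-\lambda)(z^{n-1}-2^{1-n})$, arranged so that $x_i[t+1]=x_{i+1}[t]$ for $i<n$. The eigenvalue $\lambda$ has gap at least $1/2$. Its visibility is the coefficient norm of $(z^{n-1}-2^{1-n})/(\lambda^{n-1}-2^{1-n})$, which is at least $1/2$. Yet $(y[0],\dots,y[n-1])=\mathbf x_0^\top$ for both signs of $\lambda$. A logarithmic horizon therefore cannot follow from gap and visibility alone, and some control of non-normality is necessary.

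## 7 Conclusion

For a diagonalizable network with a random initial state, the Hankel estimator is informative long before it terminates. With high probability, its polynomials are nearly orthogonal for a positive measure on the observable spectrum. This gives a passive observer Lanczos-type convergence and computable spectral enclosures, up to polynomial factors. The sharp size of these factors, the effect of rounding errors, and a version for Jordan blocks remain open.

## A Proofs

### A.1 Proof of (2) and Lemma 2

The rows of $Z$ are unit vectors, so $\kappa\ge1$. They are left eigenvectors for distinct eigenvalues. Hence the rows of $ZV$ have disjoint supports, and each has norm at least $1/\|V^{-1}\|$. It follows that
$$1/\|V^{-1}\|\le\sigma_{\min}(ZV)\le\|V\|/\kappa .$$
For every polynomial $p$ we have $p(G^\top)\mathbf c=Z^\top(w_ip(\lambda_i))_i$, so
$$\|p(G^\top)\mathbf c\|^2\ge\kappa^{-2}\sum_iw_i^2|p(\lambda_i)|^2.\tag{5}$$
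Taking $p=1$ and applying the Cauchy–Schwarz inequality completes the proof of (2).

We turn to the lemma. Since $|\xi_i|\le\|\mathbf x_0\|$ and $\mathbb E\|\mathbf x_0\|^2\le n$, Markov's inequality gives $\max_i|\xi_i|\le\alpha$ with probability at least $1-\delta/2$.

*Step 1: the determinant.* Define
$$\mathbf v(p)=(\sqrt{w_i}\,p(\lambda_i))_{i=1}^r,\qquad X=\operatorname{diag}(\boldsymbol\xi),\qquad U_k=[\mathbf v(\phi_0),\dots,\mathbf v(\phi_{k-1})].$$
Then $\|p\|_w=\|\mathbf v(p)\|$ and $\ell(pq)=\mathbf v(p)^\top X\mathbf v(q)$. In particular,
$$U_k^*U_k=I,\qquad\Xi_k=U_k^\top XU_k .$$
By the Cauchy–Binet formula,
$$F_k(\boldsymbol\xi):=\det\Xi_k=\sum_{|J|=k}\det\big((U_k)_J\big)^2\prod_{i\in J}\xi_i,$$
where $(U_k)_J$ consists of the rows indexed by $J$. This polynomial is nonzero because $U_k$ has rank $k$. Since $Z$ maps $\mathbb C^n$ onto $\mathbb C^r$, the polynomial $f_k(\mathbf x)=F_k(Z\mathbf x)$ is also nonzero, and its degree is $k\le n$. The law of $\mathbf x_0$ has a density on $\mathbb R^n$, so $f_k(\mathbf x_0)\ne0$ almost surely.

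*Step 2: logarithmic derivatives.* For any complex polynomial $g$ on $\mathbb R^n$ of degree at most $n$, any coordinate $a$, and any $\vartheta>0$, we claim that
$$\Pr\big[\,|\partial_ag(\mathbf x_0)|>\vartheta|g(\mathbf x_0)|\,\big]\le2n^2/\vartheta.\tag{6}$$
Condition on the other coordinates. If the resulting univariate polynomial is constant, the event is empty. Otherwise $g'(x)/g(x)=\sum_j(x-\zeta_j)^{-1}$, summed over at most $n$ complex roots. The event then forces $x$ to lie within $n/\vartheta$ of a root. The real points with this property have measure at most $2n^2/\vartheta$, and the density is at most $1$. This proves (6).

Take $\vartheta=8n^5/\delta$. Apply (6) to $g=f_k$ and to $g=\partial_bf_k$, for all $a,b,k$. There are at most $2n^3$ events, so with probability at least $1-\delta/2$ none occurs. In that case, at $\mathbf x_0$,
$$|\partial_af_k|\le\vartheta|f_k|,\qquad|\partial_a\partial_bf_k|\le\vartheta^2|f_k| .$$
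Let $\mathcal E$ be the event that these inequalities hold, that all $f_k(\mathbf x_0)$ are nonzero, and that $\max_i|\xi_i|\le\alpha$. Then $\Pr[\mathcal E]\ge1-\delta$.

Let $Q_k$ be the Hessian of a local branch of $\log f_k$ at $\mathbf x_0$. Its entries are $\partial_a\partial_bf_k/f_k-\partial_af_k\,\partial_bf_k/f_k^2$. On $\mathcal E$ we therefore have $\|Q_k\|_F\le2n\vartheta^2$.

*Step 3: the Hessian controls the inverse.* Put $M_k=U_k\Xi_k^{-1}U_k^\top$, and let $\mathbf u_i^\top$ be the rows of $U_k$. Since $\Xi_k=\sum_i\xi_i\mathbf u_i\mathbf u_i^\top$, the standard formulas for derivatives of a determinant and an inverse give
$$\frac{\partial\log F_k}{\partial\xi_i}=(M_k)_{ii},\qquad\frac{\partial^2\log F_k}{\partial\xi_i\,\partial\xi_j}=-(M_k)_{ij}(M_k)_{ji}=-(M_k)_{ij}^2 .$$
The last equality uses $M_k^\top=M_k$, which holds for complex spectra as well. By the chain rule, $Q_k=-Z^\top(M_k\circ M_k)Z$. The matrix $Z$ has a right inverse of norm $\kappa$, so $\|M_k\circ M_k\|_F\le\kappa^2\|Q_k\|_F$. The Cauchy–Schwarz inequality now gives
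$$\|M_k\|_F^2=\sum_{i,j}|(M_k\circ M_k)_{ij}|\le r\,\|M_k\circ M_k\|_F\le2\kappa^2n^2\vartheta^2\le\beta^2 .$$
Finally, $\Xi_k^{-1}=U_k^*M_k\overline{U_k}$, so $\|\Xi_k^{-1}\|\le\|M_k\|\le\beta$. ∎

### A.2 Proof of Theorem 3

We work on $\mathcal E$. Each $H_k$ with $k\le r$ is congruent to $\Xi_k$ and hence invertible. Thus $\pi_0,\dots,\pi_r$ exist, and $h_j\ne0$ for $j<r$.

The matrix $U(U^\top XU)^{-1}U^\top$ depends only on the column space of $U$. Choosing the columns $\mathbf v(\pi_j)$, for which $U^\top XU$ is diagonal, gives
$$M_k=\sum_{j<k}\frac{\mathbf v(\pi_j)\mathbf v(\pi_j)^\top}{h_j}.\tag{7}$$
With $M_0=0$, it follows that
$$\frac{\|\pi_j\|_w^2}{|h_j|}=\|M_{j+1}-M_j\|\le2\beta\qquad(0\le j<r).\tag{8}$$

Let $p=\sum_{j\le k}a_j\pi_j$, and note that $k+1\le n$. The triangle inequality, (8) and the Cauchy–Schwarz inequality give $\|p\|_w^2\le2n\beta\|p\|_y^2$. In the other direction, $a_jh_j=\ell(p\pi_j)$, so
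$$|a_j|^2|h_j|=\frac{|\ell(p\pi_j)|^2}{|h_j|}\le\alpha^2\|p\|_w^2\,\frac{\|\pi_j\|_w^2}{|h_j|}\le2\alpha^2\beta\|p\|_w^2 .$$
Summing over $j$ and using $\alpha\ge1$ proves the equivalence of the norms.

By (7), the matrix $\Pi_k=M_kX$ fixes $\mathbf v(q)$ for every $q\in\mathcal P_{k-1}$ and annihilates $\mathbf v(\pi_k)$. Also $\|\Pi_k\|\le\alpha\beta$. If $p$ is monic of degree $k$, then $p-\pi_k\in\mathcal P_{k-1}$, so $\mathbf v(\pi_k)=(I-\Pi_k)\mathbf v(p)$. Therefore
$$\|\pi_k\|_w\le2\alpha\beta\,\|p\|_w\le\Gamma\|p\|_w.\tag{9}$$
∎

### A.3 Proof of Theorem 4

*(a)* The case $k=r$ is immediate, since $\pi_r(\lambda_i)=0$. Let $k<r$. Write $\lambda=\lambda_i$, $\tau=\tau_{k-1}(\lambda)$ and $\mu=\alpha\beta\ge1$. Let $d$ be the distance from $\lambda$ to the roots of $\pi_{k-1}\pi_k$, and assume $d>0$. Since $\Gamma\ge2n\mu$, it suffices to prove
$$d\le16k\mu^4\Delta\tau^2.\tag{10}$$

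Suppose first that $\mu\tau>1/2$. Factor $\pi_k=(\cdot-\theta)q$. Applying $\Pi_k$ gives
$$(\theta-\lambda)\mathbf v(q)=\Pi_k\mathbf v\big((\cdot-\lambda)q\big).$$
As $\mathbf v(q)\ne0$, we obtain $d\le|\theta-\lambda|\le\mu\Delta\le4\mu^3\Delta\tau^2$, which implies (10).

Now suppose that $\mu\tau\le1/2$. Let $p\in\mathcal P_{k-2}$ attain the minimum defining $\tau$. Then $\mathbf v(p)/\sqrt{w_i}=\mathbf e_i+\mathbf u$, where $u_i=0$ and $\|\mathbf u\|=\tau$. The matrix $\Pi_k$ fixes this vector, so
$$|(\Pi_k)_{ii}|=|1-(\Pi_k\mathbf u)_i|\ge1/2.\tag{11}$$
For $j\in\{k-1,k\}$, the relation $\ell(\pi_jp)=0$ reads $\xi_i\sqrt{w_i}\,\pi_j(\lambda)=-\mathbf v(\pi_j)^\top X\mathbf u$. Because $U_r$ is square, $M_r=X^{-1}$, and hence $1/|\xi_i|\le\beta$. Thus
$$\sqrt{w_i}\,|\pi_j(\lambda)|\le\mu\tau\|\pi_j\|_w\qquad(j=k-1,k).\tag{12}$$

We use the confluent Christoffel–Darboux identity, which requires only that $h_0,\dots,h_{k-1}$ be nonzero (Chihara, 1978, Section I.4):
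$$\sum_{j<k}\frac{\pi_j(z)^2}{h_j}=\frac{\pi_k'(z)\pi_{k-1}(z)-\pi_k(z)\pi_{k-1}'(z)}{h_{k-1}}.$$
By (7), $(\Pi_k)_{ii}$ is $\xi_iw_i$ times this expression at $z=\lambda$. For $j=k-1,k$ we have $|\pi_j'(\lambda)/\pi_j(\lambda)|\le k/d$. Together with (11) and (12), this gives
$$\frac12\le\alpha\,\frac{w_i|\pi_k(\lambda)\pi_{k-1}(\lambda)|}{|h_{k-1}|}\,\frac{2k}d\le\alpha\mu^2\tau^2\,\frac{\|\pi_k\|_w\|\pi_{k-1}\|_w}{|h_{k-1}|}\,\frac{2k}d .$$
Applying (9) to the monic polynomial $(\cdot-\lambda)\pi_{k-1}$ gives $\|\pi_k\|_w\le2\mu\Delta\|\pi_{k-1}\|_w$. By (8), the right-hand side above is then at most $8k\mu^4\Delta\tau^2/d$. This proves (10).

*(b)* Define $s_k$ as $\hat s_k$, with $\|\cdot\|_w$ in place of $\|\cdot\|_y$. Theorem 3 gives $\Gamma^{-1}s_k\le\hat s_k\le\Gamma s_k$. The definition of $\|\cdot\|_w$ gives $s_k(z)\ge\operatorname{dist}(z,\mathcal S)$, which proves the first inequality.

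The minimizer $p$ in $\tau_k(\lambda_i)$ satisfies $\|p\|_w\ge\sqrt{w_i}$ and $\|(\cdot-\lambda_i)p\|_w\le\Delta\sqrt{w_i}\,\tau_k(\lambda_i)$. Hence $\hat s_k(\lambda_i)\le\Gamma\Delta\tau_k(\lambda_i)$. By the triangle inequality $\hat s_k$ is $1$-Lipschitz, and the second inequality follows.

*(c)* By the Cauchy–Schwarz inequality, $\hat K_k(z)=\max_{0\ne p\in\mathcal P_k}|p(z)|^2/\|p\|_y^2$. Theorem 3 therefore gives
$$\Gamma^{-1}K_k(z)\le\hat K_k(z)\le\Gamma K_k(z).\tag{13}$$
Both inclusions follow from (13) and the bound $K_k(\lambda_l)\le1/w_l$. ∎

### A.4 Proof of Theorem 1

The matrix $D^{1/2}GD^{-1/2}$ is symmetric. By (2), $\kappa\le\sqrt n$ and $W\le n$, so we may take $\Gamma=48n^{17/2}/\delta^2$. The spectrum lies in $[-1,1]$, so $\Delta\le2$.

The case $k=r$ is exact. Otherwise $k\ge3$, provided $C$ is large enough. Let $\lambda_1$ be the largest observable eigenvalue, and set
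$$p(z)=\frac{z-\lambda_1}{\lambda-\lambda_1}\cdot\frac{T_{k-3}(z+1+\gamma-\lambda)}{T_{k-3}(1+\gamma)}.$$
Then $p\in\mathcal P_{k-2}$, $p(\lambda)=1$ and $p(\lambda_1)=0$. The remaining observable eigenvalues lie in $[-1,\lambda-\gamma]$, where the argument of $T_{k-3}$ is in $[-1,1]$. Since $T_m(1+\gamma)\ge\frac12(1+\sqrt{2\gamma})^m$, we have $|p|\le(4/\gamma)(1+\sqrt{2\gamma})^{3-k}$ there.

By (4) and Theorem 4(a), the error is at most
$$32\,\Gamma^4n\,\eta^{-1}\gamma^{-2}(1+\sqrt{2\gamma})^{6-2k}.$$
Since $\log(1+\sqrt{2\gamma})\ge\sqrt\gamma/2$, this is at most $\varepsilon$ for a suitable absolute constant $C$. ∎

### A.5 Proof of Theorem 6

Under the original network, $(y[0],\dots,y[k])$ has law $\mathcal N(0,\Sigma)$, where $\mathbf p^\top\Sigma\mathbf p=\|p(G^\top)\mathbf c\|^2$ for real $p\in\mathcal P_k$. By (5), $\Sigma$ is positive definite for $k<r$.

Under the alternative, condition on the initial state $\boldsymbol\zeta$ of the added agents. The law becomes $\mathcal N(\mathbf m,\Sigma)$, where $|\mathbf p^\top\mathbf m|\le\sqrt2\,\eta\,|p(z)|\,\|\boldsymbol\zeta\|$ for real $p$. The total variation distance between these two Gaussian laws is at most
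$$\frac{\|\Sigma^{-1/2}\mathbf m\|}{\sqrt{2\pi}}=\frac1{\sqrt{2\pi}}\max_{\mathbf p\ne0}\frac{|\mathbf p^\top\mathbf m|}{(\mathbf p^\top\Sigma\mathbf p)^{1/2}}.$$
Averaging over $\boldsymbol\zeta$, with $\mathbb E\|\boldsymbol\zeta\|\le\sqrt2$, gives
$$d_k(z,\eta)\le\eta\max_{0\ne p\in\mathcal P_k\text{ real}}\frac{|p(z)|}{\|p(G^\top)\mathbf c\|}.\tag{14}$$
By (5), $\|p(G^\top)\mathbf c\|\ge\kappa^{-1}\sqrt{w_{\min}}\,\|p\|_w$. Hence $d_k(z,\eta)\le\kappa\eta\sqrt{K_k(z)/w_{\min}}$, and Theorem 4(c) completes the proof. ∎

### A.6 Proof of Corollary 7

*Upper bounds.* Here $\kappa=1$ and $W\le2\sqrt n$. Take $\delta=1/3$ and $\Gamma=432n^8$, and work on $\mathcal E$. If $r\le k$, the first zero pivot identifies $r$, and $\pi_r$ gives $\rho=\rho(G)$ exactly.

Otherwise $\rho>0$. Let $\hat\rho$ be the largest modulus of a point of $\mathcal C_k(1/n)$, using only real points in the symmetric case. By Theorem 4(c), $\hat\rho\ge\rho$, and every $z\in\mathcal C_k(1/n)$ satisfies
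$$|p(z)|\le\Gamma\sqrt{nW}\,\max_i|p(\lambda_i)|\qquad(p\in\mathcal P_k).$$
The choice $p(z)=z^k$ gives $\hat\rho\le\rho\exp(C'\log n/k)$, with $C'$ absolute. In the symmetric case, $p(z)=T_k(z/\rho)$ gives $\hat\rho\le\rho\cosh(C'\log n/k)$. The bounds follow because $\rho\le2$ and $k\ge\log n$.

*Lower bounds.* Let $P$ be the cyclic shift on $n-1$ agents. Take $\mathbf c=\mathbf e_1$, $\eta=1/n$ and $\theta=(\log n)/(8k)\le1/8$. Both $P$ and $(P+P^\top)/2$ have spectral radius $1$, and their eigenvalue $1$ has visibility $(n-1)^{-1/2}$.

For $G=P$, we have $\|p(G^\top)\mathbf c\|=\|\mathbf p\|$ on $\mathcal P_{2k}$. By (14),
$$d_{2k}(e^\theta,\eta)\le\eta\sqrt n\,e^{2k\theta}=n^{-1/4}.$$

For $G=(P+P^\top)/2$, the vectors $T_j(G)\mathbf c=(P^j+P^{-j})\mathbf c/2$ with $0\le j\le2k<(n-1)/2$ are orthogonal, with squared norms at least $1/2$. Expanding $p$ in Chebyshev polynomials in (14) gives
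$$d_{2k}(\cosh\theta,\eta)\le\eta\sqrt{2n}\,e^{2k\theta}=\sqrt2\,n^{-1/4}.$$

In each case the original and the alternative network both belong to the class. Their spectral radii differ by at least $\theta$ and $\theta^2/2$, respectively. An estimator whose error is below half this difference with probability $2/3$ on both would force a total variation distance of at least $1/3$. This is impossible for large $n$. ∎

### A.7 Proof of Corollary 8

Let $P$ be the cyclic shift on $N$ agents, with $(P\mathbf x)_j=x_{j+1}$. The noisy data are the first $N$ outputs of the network $G\oplus P$, with output vector $(\mathbf c,\sigma\mathbf e_1)$ and initial state $(\mathbf x_0,\nu[0],\dots,\nu[N-1])$. This network satisfies the standing assumptions and has at least $N>k$ observable eigenvalues.

The ring contributes each $N$-th root of unity $\omega$, with visibility $\sigma/\sqrt N$. By Parseval's identity,
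$$\frac{\sigma}{\sqrt N}\sum_\omega|p(\omega)|^2=\sigma\sqrt N\,\|\mathbf p\|^2\qquad(p\in\mathcal P_k).$$
If an eigenvalue has visibilities $w$ and $w'$ in the two components, its combined visibility is $\sqrt{w^2+w'^2}$. This is at least $w$, and it lies between $(w+w')/\sqrt2$ and $w+w'$.

The matrix corresponding to $Z$ for the combined network is $B(Z\oplus F)$, where $F$ is unitary and $B$ has orthonormal rows. Its smallest singular value is therefore at least $1/\kappa$. Both claims now follow from Theorems 3 and 4(c). ∎

### A.8 Proof of Corollary 9

BiCG runs through step $r$ without breakdown if $H_j$ and the shifted matrices $[y[a+b+1]]_{a,b=0}^{j-1}$ are invertible for all $j\le r$ (Joubert, 1992). The shifted determinant is a nonzero multiple of $F_j(\lambda_1\xi_1,\dots,\lambda_r\xi_r)$. All $\lambda_i$ are nonzero, so Step 1 of Appendix A.1 shows that it is nonzero almost surely. Equivalently, $\pi_j(0)\ne0$.

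The residual $\mathbf r_j$ has the form $p(G^\top)\mathbf c$, with $p\in\mathcal P_j$ and $p(0)=1$, and it is orthogonal to $\mathbf x_0,\dots,G^{j-1}\mathbf x_0$. Hence $p=\pi_j/\pi_j(0)$. In particular $\mathbf r_r=0$.

For $k<r$, (8) and (13) give
$$\min_{j\le k}\frac{\|\pi_j\|_w^2}{|\pi_j(0)|^2}\le2\beta\min_{j\le k}\frac{|h_j|}{|\pi_j(0)|^2}\le\frac{2n\beta}{\hat K_k(0)}\le\frac{\Gamma^2}{K_k(0)}\le\Gamma^2W\min_{\substack{p\in\mathcal P_k\\p(0)=1}}\max_i|p(\lambda_i)|^2 .$$
For every polynomial $q$,
$$\|q(G^\top)\mathbf c\|\le\sum_iw_i|q(\lambda_i)|\le\sqrt W\,\|q\|_w .$$
Combining these two inequalities with $W\le\kappa\sqrt n\,\|\mathbf c\|$ proves the claim. ∎
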